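# A Short Proof of the Nesting Criterion for Multi-Index Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Afraimovich showed that, unless P = NP, a class of three-index linear programs of the transportation type reduces to the minimum cost flow problem, with variables and constraints assigned to arcs, exactly when its nonempty family of summation sets is 2-nested. We give a short proof of both directions. Necessity follows from one cycle of length seven, which one formula places in every class that is not 2-nested. The proof has no case analysis, needs no complexity hypothesis, and is the same for any number of indices.

## 1. INTRODUCTION

In many resource allocation models the unknowns form a multi-index array, and bounds are imposed on its sums over certain sets of indices [1]. With two indices, such problems are network flow problems. With three, their integer versions can be NP-hard [2], and they can represent arbitrary rational polytopes [3]. It is therefore natural to ask which families of sums can be handled by flow algorithms.

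Afraimovich and Prilutskii [1] found a sufficient condition, called 2-nesting: the summation sets split into two chains. The main theorem of Afraimovich's paper [4, Theorem 3] states that, for at most three indices and the reduction scheme recalled in Section 3, this condition is necessary and sufficient unless P = NP. Its proof takes sufficiency from [1]. For necessity, it shows that reducibility survives the deletion of constraints and the addition of bounds on the variables, and that it gives a polynomial algorithm for the integer problem. It then distinguishes two cases and invokes the NP-hardness of the planar and axial assignment problems.

Afraimovich later extended the criterion to any number of indices [5]. As we recall it, that proof shows the failure of total unimodularity separately for several configurations of summation sets. Only the abstract of [5] was available to us, so we could not confirm this description. We claim no priority for the extension to more indices or for dispensing with the hypothesis P ≠ NP.

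Two ideas used below are well known. First, two laminar families of sets have a totally unimodular incidence matrix (Edmonds [6]) and can be modeled by two trees joined at their leaves. Our sufficiency proof is a compact form of this construction; compare [1, 7]. Second, an odd cycle of constraints obstructs integrality. Budish, Che, Kojima, and Milgrom [7] use this in their study of bihierarchies, that is, unions of two laminar families. A related classification, for the weaker property of unimodularity of marginal matrices, is given in [8]; we do not use it.

The contribution of this paper is a map, formula (A.3), that carries one fixed 7-cycle into the constraints defined by *any* three pairwise incomparable summation sets. It replaces the three lemmas, the algorithmic theorem, the case distinction, and both NP-hardness results used in [4]. For three indices, the only outside fact needed is the integrality of minimum cost flows, which [4] also uses. For more indices we add Dilworth's theorem.

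## 2. MULTI-INDEX TRANSPORTATION PROBLEMS

We consider the problems of [4] in lighter notation. Let $N(s)=\{1,\dots,s\}$, and let $J_l$, $l\in N(s)$, be finite sets of sizes $n_l\ge2$. The elements of $E=J_1\times\dots\times J_s$ are called *cells*.

For $f\subseteq N(s)$ and $e\in E$, the *$f$-block* $[e]_f$ consists of the cells that agree with $e$ in every position outside $f$. The $f$-blocks partition $E$, and if $g\subseteq f$, then each $f$-block is a union of $g$-blocks. Put $x(B)=\sum_{e\in B}x_e$. The sums of an array $x$ over the indices in $f$ are the numbers $x(B)$ for the $f$-blocks $B$.

Fix a nonempty family $M\subseteq2^{N(s)}$, whose members may include the empty set. Let $\mathcal B$ be the set of all $f$-blocks with $f\in M$. The class $W(M)$ consists of the problems

$$
b_B^-\le x(B)\le b_B^+\quad(B\in\mathcal B),\qquad x_e\ge0\quad(e\in E),\qquad \sum_{e\in E}c_ex_e\to\min, \tag{1}
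$$

with arbitrary sizes $n_l\ge2$, integer bounds $0\le b_B^-\le b_B^+$, and integer costs $c_e$.

## 3. THE REDUCIBILITY CONCEPT

A problem of the class $W_{Graph}$ is given by a directed graph whose arcs $a$ have integer costs $d_a$ and finite nonnegative integer bounds $h_a^-,h_a^+$. A *circulation* is a real vector $z$ on the arcs with inflow equal to outflow at each node. This common value is the *flow through* the node. The problem is to minimize $\sum_a d_az_a$ over the circulations with $h^-\le z\le h^+$.

The following definition combines Definitions 1 and 2 of [4].

**Definition 1.** The class $W(M)$ is *$t_1|t_2\text{-equal}|t_3\text{-edge}$ reducible* to $W_{Graph}$ if to every $w\in W(M)$ there correspond a problem $v\in W_{Graph}$ and injections $\alpha$ of $\mathcal B$ and $\beta$ of $E$ into the arcs of $v$ such that:

(a) the arc $\alpha(B)$ has bounds $b_B^-,b_B^+$, and all other arcs have bounds $0,b^*$, where $b^*=\sum_{B\in\mathcal B}b_B^+$;

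(b) the arc $\beta(e)$ has cost $c_e$, and all other arcs have cost $0$;

(c) $w$ is feasible (bounded) if and only if $v$ is;

(d) whenever $z$ is feasible (optimal) for $v$, the array $x_e=z_{\beta(e)}$ is feasible (optimal) for $w$;

(e) the network is built in time $O(t_1)$, its bounds and costs in time $O(t_2)$, and $x$ is recovered from $z$ in time $O(t_3)$.

The letters $L$ and $P$ in place of $t_i$ stand for linear and polynomial functions of the size of $w$. In linear bounds, an operation on numbers counts as one step.

The assumption $M\ne\varnothing$ is implicit in [4]. Without constraints, problem (1) can be unbounded, which no problem of $W_{Graph}$ is.

## 4. REDUCIBILITY CONDITIONS

**Definition 2.** The family $M$ is *2-nested* if it can be partitioned into two chains under inclusion, one of which may be empty.

We use two classical facts.

*Flow integrality* [9, Chapter 19]. Every feasible problem of $W_{Graph}$ has an integer optimal solution.

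*Dilworth's theorem for two chains* [10]. A finite partially ordered set with no three pairwise incomparable elements is a union of two chains. For subsets of $N(3)$, the Appendix also verifies this directly.

The first theorem is the sufficient condition of [1], which we prove in full.

**Theorem 1.** *If a nonempty family $M\subseteq2^{N(s)}$ is 2-nested, then $W(M)$ is $L|L\text{-equal}|L\text{-edge}$ reducible to $W_{Graph}$.*

The second supplies the obstruction.

**Theorem 2.** *If $M\subseteq2^{N(s)}$ contains three pairwise incomparable sets, then some problem of $W(M)$ has an optimal solution but no integer optimal solution.*

Together they give the criterion.

**Theorem 3.** *Let $s\ge1$, and let $M\subseteq2^{N(s)}$ be nonempty. The class $W(M)$ is $P|P\text{-equal}|P\text{-edge}$ reducible to $W_{Graph}$ if and only if $M$ is 2-nested. If $M$ is not 2-nested, no reduction in the sense of Definition 1 exists, whatever the time bounds.*

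For $s\le3$, this gives the main theorem of [4] without the alternative "otherwise P = NP". The proofs are in the Appendix.

## 5. NUMERICAL EXAMPLES

These examples illustrate the constructions of the Appendix and are not needed for the proofs. An asterisk marks a position that runs over all its values.

**Example 1.** The family $M=\{\{1,2,3\},\{1,2\},\{1,3\},\{3\}\}$, taken from [4], splits into the chains $\{1,2,3\}\supset\{1,2\}$ and $\{1,3\}\supset\{3\}$. In the network of Theorem 1, the amount $x_{ijk}$ travels from a root $o$ around the cycle

$$
o\to(*,*,*)\to(*,*,k)\to(i,j,k)\to(i,j,*)\to(*,j,*)\to o.
$$

It thus visits exactly the constraints in which it occurs.

**Example 2.** Let $M$ consist of $f_1=\{2,3\}$, $f_2=\{1,3\}$, and $f_3=\{1,2\}$. Number the index values in (A.3) by $(a,b,c)\mapsto1+a+3b+6c$. The proof of Theorem 2 then produces the cells

$$
(1,1,1),\ (1,2,2),\ (4,2,5),\ (4,3,6),\ (10,9,6),\ (10,7,4),\ (7,7,1)
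$$

and the blocks

$$
(1,*,*),\ (*,2,*),\ (4,*,*),\ (*,*,6),\ (10,*,*),\ (*,7,*),\ (*,*,1).
$$

Each block contains two cyclically consecutive cells of the list and none of the other five. An array supported on these cells with all seven block sums equal to $1$ therefore has total $7/2$.

## 6. CONCLUSION

Two chains of summation sets give two trees, and hence a network. Three pairwise incomparable sets give a 7-cycle, and hence a problem whose optimal solutions are all fractional. This dichotomy proves the criterion for any number of indices.

The negative part concerns reductions that read each variable from a single arc. It does not exclude other uses of flow algorithms, such as recovering the variables from a decomposition of the flow into cycles.

## APPENDIX

**Proof of Theorem 1.** Partition $M$ into chains $f_1\supset\dots\supset f_p$ and $g_1\supset\dots\supset g_q$, and let $w\in W(M)$. Take one node for each cell, one for each block of $\mathcal B$, and a root $o$. The network is the union of the directed cycles

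$$
C_e:\quad o\to[e]_{f_1}\to\dots\to[e]_{f_p}\to e\to[e]_{g_q}\to\dots\to[e]_{g_1}\to o,\qquad e\in E.
$$

Along each chain the partitions become finer. Hence a cell or an $f_i$-block has exactly one entering arc, and a cell or a $g_i$-block has exactly one leaving arc. Let $\beta(e)$ be the arc entering $e$. Let $\alpha(B)$ be the arc entering $B$ for an $f_i$-block, and the arc leaving $B$ for a $g_i$-block. Both maps are injective. Define the bounds and costs of $v$ by (a) and (b).

For any circulation $z$, the array $x_e=z_{\beta(e)}$ satisfies

$$
z_{\alpha(B)}=x(B),\qquad B\in\mathcal B. \tag{A.1}
$$

Indeed, $z_{\alpha(B)}$ is the flow through $B$. The arcs leaving an $f_i$-block $B$ go to the $f_{i+1}$-blocks that partition $B$, or to the cells of $B$ if $i=p$. These nodes receive flow only from $B$, so (A.1) follows by descending induction on $i$. For the $g_i$-blocks, use the same argument with the arcs reversed.

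By (A.1), every feasible $z$ gives a feasible $x$ of the same cost.

Conversely, given a feasible $x$, send $x_e$ units around each cycle $C_e$. The resulting circulation has $z_{\beta(e)}=x_e$, because only $C_e$ visits $e$. It respects the bounds on the arcs $\alpha(B)$ by (A.1). Every other arc enters or leaves a cell $e$ and carries $x_e$, and $0\le x_e\le b_B^+\le b^*$ for any $B\in\mathcal B$ containing $e$. Such a block exists because $M\ne\varnothing$.

Thus $z\mapsto x$ maps the feasible set of $v$ onto that of $w$ and preserves cost, which gives (c) and (d). Tracing the cycles, assigning the data, and reading off $x$ take $O(|M||E|)$ steps. This is linear, since the constraint matrix of $w$ has $|M||E|$ nonzero entries. ∎

**Proof of Theorem 2.** In the box $T=\{0,1,2\}\times\{0,1\}\times\{0,1\}$, consider the 7-cycle

$$
000\to100\to110\to210\to211\to011\to001\to000. \tag{A.2}
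$$

Each step changes one coordinate. The steps run along the lines

$$
{*}00,\quad1{*}0,\quad{*}10,\quad21{*},\quad{*}11,\quad0{*}1,\quad00{*},
$$

and each of these lines contains exactly two of the seven points.

Let $f_1,f_2,f_3\in M$ be pairwise incomparable. Take all $n_l=12$ and identify each $J_l$ with $T$. Writing $\chi_k$ for the indicator function of $f_k$, define $\varphi:T\to E$ by

$$
\varphi(\tau)_l=\bigl(\tau_1\chi_1(l),\ \tau_2\chi_2(l),\ \tau_3\chi_3(l)\bigr),\qquad l\in N(s). \tag{A.3}
$$

The set of positions in which $\varphi(\sigma)$ and $\varphi(\tau)$ differ is

$$
\bigcup_{k:\ \sigma_k\ne\tau_k}f_k.
$$

Incomparable sets are nonempty, so $\varphi$ is injective. Also by incomparability, this union is contained in $f_i$ if and only if $\sigma_k=\tau_k$ for all $k\ne i$. In other words, $\varphi(\sigma)$ and $\varphi(\tau)$ share an $f_i$-block exactly when $\sigma$ and $\tau$ share a line in direction $i$.

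Let $S=\{e_1,\dots,e_7\}$ consist of the images of the points of (A.2), in order, and put $e_8=e_1$. Let $B_t=[e_t]_{f_i}$, where $i$ is the direction of step $t$. Then

$$
B_t\cap S=\{e_t,e_{t+1}\},\qquad t=1,\dots,7.
$$

Define a problem of $W(M)$ by requiring $x(B_t)=1$ for these seven blocks and $0\le x(B)\le4$ for all other $B\in\mathcal B$. Give cost $0$ to the cells of $S$ and cost $1$ to the rest.

The array equal to $1/2$ on $S$ and $0$ elsewhere is feasible and has cost $0$, so it is optimal. Every optimal $x$ therefore vanishes outside $S$ and satisfies

$$
7=\sum_{t=1}^7x(B_t)=\sum_{t=1}^7(x_{e_t}+x_{e_{t+1}})=2x(S).
$$

No integer array does so. ∎

**Proof of Theorem 3.** If $M$ is 2-nested, apply Theorem 1. Otherwise, by Dilworth's theorem, $M$ contains three pairwise incomparable sets. Let $w$ be the problem given by Theorem 2, and suppose that some $v\in W_{Graph}$ corresponds to it. By (c), $v$ is feasible, so it has an integer optimal solution $z$. By (d), the array $x_e=z_{\beta(e)}$ is an integer optimal solution of $w$, a contradiction. ∎

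**Remark.** For $s\le3$, Dilworth's theorem can be replaced by inspection. Under comparability, the nonempty proper subsets of $N(3)$ form the hexagon

$$
\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{1,3\}.
$$

A family with no three pairwise incomparable sets omits some singleton and some pair. Deleting these two vertices leaves a path on four vertices or two disjoint edges, so two chains cover the rest. The sets $\varnothing$ and $N(3)$ can be added to either chain.
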